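# Estimating Joint Treatment Effects from Experiments That Never Observe the Combination

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Tian and Bareinboim (2023a) identify the joint effect of several treatments from marginal experiments, under a sufficient graphical condition and a positivity assumption. That assumption requires some units to receive the whole combination, even if it is unsafe. The complete theory of identification from multiple experiments also assumes strict positivity. We give a necessary and sufficient graphical criterion for the case in which only listed combinations are guaranteed to occur and each experiment withdraws the units that violate its protocol. We then determine the minimax estimation error as a function of the sample sizes and the rarity of the treatments. Finally, we show that identifiability, which is decidable in polynomial time under strict positivity, is NP-complete when only pairs of treatments are guaranteed to occur together.

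## 1. Introduction

Drugs are usually tested one at a time and then prescribed together. Jung et al. (2023a) asked when the joint effect $\psi:=\mathbb E[Y\mid do(\mathbf x)]$ can be recovered from experiments that each randomize one treatment. Their Theorem 7 gives a nested regression formula under an adjustment criterion (AC-gMTI) and a positivity condition (their Assumption 10). Their Theorem 8 analyzes estimators of this formula.

The innermost regression in the formula is taken among units that received every treatment in $\mathbf x$. It is undefined if the combination is prohibited, and it rests on few units if the combination is rare. Two examples, with binary treatments and $\mathbf x=(1,\dots,1)$, illustrate the problem.

**Example ODP (One Drug per Patient).** For $i=1,\dots,m$, a covariate $C_i$, a drug $X_i$ and an outcome $W_i$ are pairwise confounded. The directed edges are $C_i\to X_i\to W_i$, $C_i\to W_i$, $C_i\to C_{i+1}$ and $W_i\to W_{i+1}$, and $Y=W_m$. For $m=3$ this is the graph simulated by Jung et al. (2023a, App. E.1.3). Trial $i$ randomizes $X_i$ and withdraws anyone who starts another drug. Can the effect of all $m$ drugs be learned when nobody is observed on two? ■

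**Example CP (Contraindicated Pair).** The edges are $X_1\to X_2\to Y\leftarrow X_3$, $B\to X_2$, $X_3\leftrightarrow Y$ and $X_1\leftrightarrow B\leftrightarrow Y$. Each drug has its own trial. Under strict positivity,
$$\psi=\sum_{b,x_1'}P_{x_3}(b,x_1')\,\mathbb E_{P_{x_3}}[Y\mid b,x_1',x_2],$$
with or without an additional edge $X_1\leftrightarrow Y$. If physicians never give $X_2$ to a patient on $X_1$, the formula is undefined. We will see that $\psi$ remains identifiable without the additional edge, and is not identifiable with it. ■

We replace both hypotheses of their Theorem 7 by an exact condition. Specifically,

1. We give a necessary and sufficient criterion for identification under contraindications and protocol restrictions (Theorem 1). It says exactly which combinations must be observed.
2. We construct an estimator and prove a matching minimax lower bound (Theorem 2). In Example ODP this removes a factor $\varepsilon^{-(m-1)/2}$ from the error of the earlier doubly robust estimator, where $\varepsilon$ is the probability of taking a drug.
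3. We determine the complexity of deciding identifiability when combinations of at most $k$ treatments are guaranteed to occur (Theorem 3).

All proofs are in the supplement.

### 1.1. Related Work

**Identification and Estimation from Multiple Experiments.** Lee et al. (2019) gave the general identification algorithm (g-ID). Kivva et al. (2022) showed that it needs positivity and proved it complete among strictly positive models. Lee & Shpitser (2020) allowed experiments that record ancestral subsets of the variables. The strictly positive, unrestricted case of Theorem 1 is this known criterion. Completeness for other inputs cannot be taken for granted (Kivva et al., 2026).

Jung et al. (2023b; 2024b) developed robust estimators for broad classes of identified effects, and Bhattacharyya et al. (2022) gave finite-sample bounds for discrete models. These results assume positivity. Jung et al. (2024a) and Freni et al. (2026) study the validity of given formulas, whereas we ask whether any function of the data determines $\psi$.

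**Weaker Positivity.** The closest work is Hwang et al. (2024), who derive positivity conditions that license identification formulas, in part by decomposing c-factors in the presence of zeros. Chen & Darwiche (2024) test identifiability under constraints using arithmetic circuits. To our knowledge, no earlier work gives a necessary and sufficient graphical criterion for the setting below. Saengkyongam & Silva (2020) extrapolate to joint interventions through additive Gaussian noise, which we do not assume.

**Techniques.** We use the c-factors of Tian & Pearl (2002) and extend the hedges of Shpitser & Pearl (2006). Variables that cannot be summed out also arise under selection bias (Bareinboim & Tian, 2015). Combining one hedge per data set is an idea of Lee et al. (2019), and perturbing a model along bidirected trees is in the spirit of Evans (2018).

## 2. Preliminaries

**Notations.** $G$ is an acyclic graph over $\mathbf V$ with directed and bidirected edges. We fix a topological order $\prec$ and read it as time. For $F\subseteq\mathbf V$, let $Pa(F):=\bigcup_{W\in F}Pa(W)$, which may intersect $F$. We write $F^{\preceq W}$ and $F^{\prec W}$ for initial segments of $F$, and $F^{\preceq D}$ for the segment up to the last vertex of a set $D$.

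A nonempty set is *connected* if its own bidirected edges connect it. The *c-components* of $F$ are its maximal connected subsets. Each variable $W$ has a fixed finite domain $\mathfrak D_W$ with at least two values, and $Y$ is real-valued. Remark A.1 extends identification to continuous variables.

**Structural Causal Models.** A structural causal model (SCM) for $G$ has an independent latent variable for each bidirected edge. Each $W$ is drawn from a kernel $p_W$ that depends on its parents and on the latents of its incident edges. The *c-factor* of $F$ is
$$Q[F](\mathbf v):=P(\mathbf v_F\mid do(\mathbf v_{\mathbf V\setminus F}))=\mathbb E\prod_{W\in F}p_W(v_W\mid \mathbf v_{Pa(W)},\mathbf U),$$
with $Q[\emptyset]=1$. The following standard facts are immediate from this expression.

- **(Q1)** $Q[F]$ depends only on the values of $F\cup Pa(F)$.
- **(Q2)** $Q[F]$ is the product of $Q[C]$ over the c-components $C$ of $F$.
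- **(Q3)** If $W\in F$ has no child in $F$, then $\sum_w Q[F]=Q[F\setminus\{W\}]$.
- **(Q4)** If $F\subseteq F'$, then $Q[F']\le Q[F]$.

Let $A$ consist of $Y$ and its ancestors in the graph with the treatments $\mathbf X$ deleted. Let $\mathcal D$ be the set of c-components of $A$. Then
$$\psi=\sum_{\mathbf a}y\prod_{D\in\mathcal D}Q[D](\mathbf a,\mathbf x).\tag{1}$$

## 3. Combining Restricted Experiments

Restrictions refer to a set $\mathbf L$ of monitored variables, with $\mathbf X\subseteq\mathbf L\subseteq\mathbf V\setminus\{Y\}$. Each treatment has a value $0$ (not taken), and its other values are *flagged*. The members of $\mathbf L\setminus\mathbf X$ are *risk factors*, such as a laboratory measurement with a threshold. Each risk factor has at least two flagged and at least two unflagged values. In both examples $\mathbf L=\mathbf X$.

Let $\mathrm{fl}(\mathbf v)\subseteq\mathbf L$ be the set of variables flagged in $\mathbf v$. A *family* is a nonempty collection of subsets of $\mathbf L$ that is closed under taking subsets. It is *unrestricted* if it contains $\mathbf L$.

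**Task rMTI (Restricted Multiple-Treatment Interaction).**

- **Input:** For $i=1,\dots,m$, a sample of $n_i\ge1$ independent records from experiment $i$, with the samples independent of each other. The experiment assigns a set $R_i$ uniformly at random and measures $V_i\supseteq R_i$. We put $F_i:=V_i\setminus R_i$ and require $Pa(F_i)\subseteq V_i$. The *protocol* of the experiment is a family $\Gamma_i$. A unit's record is the longest initial segment of $V_i$ whose flagged set belongs to $\Gamma_i$.
- **Query:** Estimation of $\psi=\mathbb E[Y\mid do(\mathbf x)]$.

Task gMTI of Jung et al. (2023a) is the case in which each $R_i$ is one treatment, $V_i=\mathbf V$, and $\Gamma_i$ is unrestricted. An observational study has $R_i=\emptyset$.

For $W\in V_i$ and $\mathrm{fl}(\mathbf v)\cap V_i^{\preceq W}\in\Gamma_i$, the probability that a record begins with the values $\mathbf v$ on $V_i^{\preceq W}$ is
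$$Q[F_i^{\preceq W}](\mathbf v)\big/\big|\mathfrak D_{R_i^{\preceq W}}\big|.\tag{2}$$
These numbers determine the law of the record.

### 3.1. Identification Criterion for rMTI

Let a family $\Delta$ list the combinations that are known to occur naturally. Call a pair $(F,\mathbf v)$ *admissible* if every c-component $K$ of $F\cap\mathbf X\cap\mathrm{fl}(\mathbf v)$ satisfies
$$\mathrm{fl}(\mathbf v)\cap(K\cup Pa(K))\in\Delta.$$

**Assumption 1 ($\Delta$-positivity).** *$Q[F](\mathbf v)>0$ for every admissible pair such that $F\subseteq F_i\setminus\{Y\}$ for some $i$.*

Call an SCM *regular* if, given parents and latents, every value of each non-treatment and the value $0$ of each treatment have positive probability. In a regular model a drug can always be declined, but it may be impossible to receive.

**Lemma 1 (Sufficient conditions for $\Delta$-positivity).** *Assumption 1 holds in each of the following cases.*

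1. *Every experimental distribution $Q[F_i]$ is strictly positive.*
2. *The SCM is regular, and $P(\mathbf v)>0$ whenever $\mathrm{fl}(\mathbf v)\in\Delta$.*

We call $\psi$ *identifiable* if it takes the same value in any two SCMs for $G$ that satisfy Assumption 1 and have the same record laws.

For $D\in\mathcal D$, define
$$T_D:=\{X\in\mathbf X\cap Pa(D):\mathbf x_X\neq0\},\qquad S_D:=T_D\cup\big((\mathbf L\setminus\mathbf X)\cap(D\cup Pa(D))\big).$$
Thus $T_D$ contains the administered treatments that act directly on $D$, and $S_D$ adds the risk factors on which $Q[D]$ depends.

**Definition 1 ($\sigma$-hedge).** Let $\sigma\subseteq\mathbf L$. A *$\sigma$-hedge* for $D$ is a connected set $H\supsetneq D$ in which every vertex outside $D\cup(\mathbf L\setminus\sigma)$ has a child in $H$.

For $\sigma=\mathbf L$ this is the usual hedge. Smaller sets $\sigma$ create further hedges, because a variable whose flagged values are unavailable cannot be summed out.

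**Definition 2 (Combination criterion).** A pair $(i,\sigma)$ with $D\subseteq F_i$ is a *witness* for $D$ if

1. $S_D\subseteq\sigma\in\Gamma_i$;
2. $\sigma\cap(K\cup Pa(K))\in\Delta$ for every c-component $K$ of $T_D\setminus R_i$; and
3. $F_i^{\preceq D}$ contains no $\sigma$-hedge for $D$.

The *combination criterion* holds if every $D\in\mathcal D$ has a witness.

A witness yields a formula for $Q[D]$ as follows.

**Definition 3 (Peeling).** Start from $F=F_i^{\preceq D}$ and the tables $Q[F^{\preceq W}]$, $W\in F$. Apply the following moves until neither is available.

- **Split.** If $F$ is not connected, replace it by its c-component $C$ containing $D$. For $W\in C$, compute
$$Q[C^{\preceq W}]=\prod_{W'\in C^{\preceq W}}\frac{Q[F^{\preceq W'}]}{Q[F^{\prec W'}]},\tag{3}$$
where a ratio with zero denominator is $0$.
- **Sum.** Remove from $F$ a vertex $W\notin D\cup(\mathbf L\setminus\sigma)$ that has no child in $F$. Keep the tables of earlier vertices, and sum the tables of later vertices over $w$.

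The sequence of moves is chosen from the graph alone. The tables are evaluated only on the set $\Omega$ of configurations in which

- treatments in $Pa(D)$ have their values in $\mathbf x$;
- all other treatments, except those removed by a Sum move, equal $0$; and
- risk factors outside $\sigma$ are unflagged.

**Theorem 1 (Identification through the combination criterion).** *For every choice of domains as above, $\psi$ is identifiable if and only if the combination criterion holds.*

*If it holds, peeling computes each $Q[D](\mathbf a,\mathbf x)$ from the record laws, and Eq. (1) gives $\psi$. If it fails, there are two SCMs as in case 2 of Lemma 1 with the same record laws and different values of $\psi$.*

When $\Delta$ is unrestricted, these counterexamples are strictly positive. Hence the criterion holds, with unrestricted families, in every instance of Task gMTI identified by Theorem 7 of Jung et al. (2023a). It also covers cases in which their formula is undefined.

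In Example ODP the c-components are $D_i=\{C_i,W_i\}$, and $(i,\{X_i\})$ is a witness for $D_i$ even if $\Delta=\{\emptyset\}$. We obtain
$$\psi=\sum_{\mathbf c,\mathbf w}w_m\prod_{i=1}^mP_{x_i}(c_i,w_i\mid c_{i-1},w_{i-1},X_1=\dots=X_{i-1}=0).$$

In Example CP, let $\Delta$ consist of the sets of size at most one. The only c-component is $\{Y\}$. Trials 1 and 2 contain the hedge $\{X_3,Y\}$, but $(3,\{X_2,X_3\})$ is a witness. Peeling splits off $X_2$, sums out $B$ and splits off $X_1$, which gives
$$\psi=\sum_bP_{x_3}(b\mid X_1=0)\,\mathbb E_{P_{x_3}}[Y\mid b,X_1=0,x_2].$$
With the additional edge $X_1\leftrightarrow Y$, the set $\{X_1,Y\}$ is a $\sigma$-hedge unless $X_1\in\sigma$. Condition 2 forbids $X_1\in\sigma$, so $\psi$ is not identifiable.

The theorem also answers a design question.

**Corollary 1 (Least necessary exposure).** *Let $\mathbf L=\mathbf X$, let $\Delta$ be unrestricted, and let every protocol consist of the sets of at most $k$ drugs. Then $\psi$ is identifiable if and only if*
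$$k\ \ge\ \max_{D\in\mathcal D}\ \min\big\{|\sigma|:\ T_D\subseteq\sigma\subseteq\mathbf X,\ \text{and some }F_i^{\preceq D}\text{ contains }D\text{ but no }\sigma\text{-hedge}\big\},$$
*where $\min\emptyset=\infty$.*

### 3.2. Estimators for rMTI

We quantify positivity by allowing each administered treatment to cost a factor $\varepsilon$ in probability.

**Assumption 2 (Quantitative positivity).** *For the pairs in Assumption 1, $Q[F](\mathbf v)\ge c^{|F|}\varepsilon^{|F\cap\mathbf X\cap\mathrm{fl}(\mathbf v)|}$.*

Let $\mathfrak M(c,\varepsilon)$ be the class of SCMs that satisfy Assumption 2. Let $I_D$ be the set of experiments that occur in a witness for $D$. The effective sample sizes are
$$N_D:=\max_{i\in I_D}\ n_i\,\varepsilon^{|T_D\setminus R_i|},\qquad N:=\min_{D\in\mathcal D}N_D,$$
with $N_D=0$ if $I_D=\emptyset$.

**Definition 4 (Peeling estimator).** For each $D$, choose a witness whose experiment attains $N_D$. Estimate the initial tables by inserting empirical frequencies in Eq. (2). Run peeling, capping each ratio in Eq. (3) and the final table at $1$. Insert the results in Eq. (1), reading each table at a fixed member of $\Omega$ that agrees with $(\mathbf a,\mathbf x)$ on $D\cup Pa(D)$. Call the result $\hat\psi$. If the criterion fails, put $\hat\psi=0$.

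**Theorem 2 (Minimax error).** *There is $c_0>0$, depending only on $G$ and the domains, with the following property. For each $c\in(0,c_0]$ there are $C_1,C_2>0$, depending only on $G$, the domains, $m$ and $c$, such that for all $\varepsilon\in(0,1]$ and all sample sizes,*
$$C_1\min\{1,N^{-1/2}\}\le\inf_{\tilde\psi}\sup_{\mathfrak M(c,\varepsilon)}\sqrt{\mathbb E(\tilde\psi-\psi)^2}\le\sup_{\mathfrak M(c,\varepsilon)}\sqrt{\mathbb E(\hat\psi-\psi)^2}\le C_2\min\{1,N^{-1/2}\}.$$
*The infimum is over all estimators.*

The rate is $(\min_in_i)^{-1/2}$ in Example ODP and $\min\{1,(n_3\varepsilon)^{-1/2}\}$ in Example CP.

There is a gain even under strict positivity. In Example ODP, remove the protocols, let the drugs be independent Bernoulli$(\varepsilon)$ variables with $\varepsilon\le1/2$, and let all other variables be independent fair coins. With exact nuisances, the last term of the doubly robust estimator of Jung et al. (2023a, Def. 9) averages
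$$\varepsilon^{-(m-1)}\,\mathbb 1\{X_1=\dots=X_{m-1}=1\}\,(Y-\tfrac12).$$
Its standard deviation is at least $(4n_m\varepsilon^{m-1})^{-1/2}$, while the bound in Theorem 2 does not depend on $\varepsilon$.

## 4. Testing the Criterion

Peeling checks a proposed witness in polynomial time (Lemma A.1). Enlarging $\sigma$ preserves Condition 3. So if $\Delta$ is unrestricted and each $\Gamma_i$ is given by its maximal sets, trying those sets decides identifiability in polynomial time. Contraindications make the problem harder.

**Theorem 3 (Complexity of identifiability).** *Fix $k$. Let $\mathbf L=\mathbf X$ and $V_i=\mathbf V$, let all protocols be unrestricted, and let $\Delta$ consist of the sets of size at most $k$. Deciding identifiability from $(G,\mathbf X,\mathbf x,Y,R_1,\dots,R_m)$ takes polynomial time for $k\le1$ and is NP-complete for every $k\ge2$. Hardness holds even if all variables are binary and each treatment has its own marginal experiment.*

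## 5. Conclusions

We characterized when marginal experiments identify a joint effect under contraindications and protocol restrictions (Theorem 1), found the optimal estimation rate (Theorem 2), and determined the complexity of the identification problem (Theorem 3).

Two limitations remain. Assumption 1 permits zeros that arise from withholding treatments, and it does not cover arbitrary zeros such as deterministic covariates. Theorem 2 concerns finite domains, and its constants may grow rapidly with the graph.

---

# Supplement

## A. Proofs

### A.1. Preliminaries

**Proof of Lemma 1.** Case 1 follows from (Q4).

For case 2, let $(F,\mathbf v)$ be admissible and let $K$ be a c-component of $F':=F\cap\mathbf X\cap\mathrm{fl}(\mathbf v)$. Obtain $\mathbf v'$ from $\mathbf v$ by giving unflagged values to all monitored variables outside $K\cup Pa(K)$. Then $\mathrm{fl}(\mathbf v')\in\Delta$. By (Q1) and (Q4),
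$$Q[K](\mathbf v)=Q[K](\mathbf v')\ge P(\mathbf v')>0.$$
Thus $Q[F'](\mathbf v)>0$ by (Q2). By regularity, the integrand of $Q[F](\mathbf v)$ is that of $Q[F'](\mathbf v)$ times strictly positive factors. Hence $Q[F](\mathbf v)>0$. □

**Lemma A.1 (Termination of peeling).** *For $D\subseteq F_i$, peeling ends at $D$ if and only if $F_i^{\preceq D}$ contains no $\sigma$-hedge for $D$.*

**Proof.** Each move shrinks $F$ and keeps $D\subseteq F$. A final set other than $D$ is a $\sigma$-hedge, because neither move applies to it.

Conversely, a $\sigma$-hedge $H\subseteq F$ survives a Split because it is connected and contains $D$. It survives a Sum because each of its vertices outside $D\cup(\mathbf L\setminus\sigma)$ has a child in $H$. □

### A.2. Proof of Theorem 1: Sufficiency

Fix $D$, a witness $(i,\sigma)$ and a sequence of moves. By Lemma A.1 the sequence ends at $D$. A vertex removed by Sum is not in $Pa(D)$, and it is either unmonitored or in $\sigma$. Together with Condition 1, this gives three facts.

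- Every $\mathbf v\in\Omega$ has $\mathrm{fl}(\mathbf v)\subseteq\sigma$.
- $\Omega$ is closed under changing the value of a vertex removed by Sum.
- Every $(\mathbf a,\mathbf x)$ agrees on $D\cup Pa(D)$ with some member of $\Omega$.

Since $\sigma\in\Gamma_i$, Eq. (2) supplies the initial tables on $\Omega$. A Sum move is correct by (Q3) and uses only values on $\Omega$.

Consider a Split, and put $C':=F\setminus C$. We have $Y\notin C'$, because either $Y\in D$ or $Y$ comes after all of $D$. No vertex of $C'$ is removed by Sum, so for $\mathbf v\in\Omega$,
$$C'\cap\mathbf X\cap\mathrm{fl}(\mathbf v)=C'\cap T_D\subseteq T_D\setminus R_i.\tag{A.1}$$
Each c-component of this set lies in a c-component of $T_D\setminus R_i$. Condition 2 and $\mathrm{fl}(\mathbf v)\subseteq\sigma$ therefore make $(C',\mathbf v)$ admissible, and $Q[C'](\mathbf v)>0$.

For $W\in C$, (Q2) gives
$$Q[F^{\preceq W}]=Q[C^{\preceq W}]\,Q[C'^{\prec W}],\qquad Q[F^{\prec W}]=Q[C^{\prec W}]\,Q[C'^{\prec W}].\tag{A.2}$$
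On $\Omega$ we have $Q[C'^{\prec W}]\ge Q[C']>0$. If $Q[C^{\prec W}]>0$, the ratio for $W$ in Eq. (3) equals $Q[C^{\preceq W}]/Q[C^{\prec W}]$. Otherwise $Q[C^{\preceq W}]=0$ by (Q4). In both cases $Q[C^{\preceq W}]$ equals $Q[C^{\prec W}]$ times that ratio, which proves Eq. (3) on $\Omega$.

The record laws thus determine $Q[D]$ on $\Omega$. By (Q1) and Eq. (1), they determine $\psi$. □

### A.3. A Family of Models

Fix $D\in\mathcal D$ and write $T=T_D$ and $S=S_D$. We construct models that differ in $\psi$ and that no experiment outside $I_D$ can distinguish.

Let $\mathcal K$ be the set of pairs $k=(i,\sigma)$ with $i\notin I_D$ and $D\subseteq F_i$ that satisfy Conditions 1 and 2. Each such pair violates Condition 3. Fix a $\sigma$-hedge $H_k\subseteq F_i^{\preceq D}$ and put $Z_k:=H_k\cap(\mathbf L\setminus\sigma)$. Since $D\cap\mathbf L\subseteq S\subseteq\sigma$, the set $Z_k$ is disjoint from $D$.

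For $J\subseteq\mathcal K$, let
$$B_J:=D\cup\bigcup_{k\in J}H_k,\qquad Z_J:=\bigcup_{k\in J}Z_k.$$
Each $B_J$ is connected. Define
$$\delta(F,\mathbf v):=\sum_{J\subseteq\mathcal K}(-1)^{|J|}\,\mathbb 1\{B_J\subseteq F\}\,(-1)^{|Z_J\cap\mathrm{fl}(\mathbf v)|}.$$

**Lemma A.2 (Realization).** *There are constants $c_0,\theta_0>0$ and $\beta\ne0$, and a function $h$ with $|h|\le1$ that vanishes unless $S\subseteq\mathrm{fl}(\mathbf v)$, such that the following holds. For each $\varepsilon\in(0,1]$ there are regular SCMs $\mathcal M_\theta$, $0\le\theta\le\theta_0$, with these properties.*

- *(a) $Q_\theta[F](\mathbf v)=Q_0[F](\mathbf v)\{1+\theta h(\mathbf v)\delta(F,\mathbf v)\}$ for all $F$ and $\mathbf v$.*
- *(b) $Q_\theta[F](\mathbf v)\ge c_0^{|F|}\varepsilon^{|F\cap\mathbf X\cap\mathrm{fl}(\mathbf v)|}$ for every admissible pair. Here $c_0$ depends only on $G$ and the domains.*
- *(c) $Q_0[F](\mathbf v)=0$ if some connected $K\subseteq F\cap T\cap\mathrm{fl}(\mathbf v)$ has $\mathrm{fl}(\mathbf v)\cap(K\cup Pa(K))\notin\Delta$.*
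- *(d) Each member of $T$ is flagged with probability at most $\varepsilon$, given parents and latents.*
- *(e) $\psi_\theta-\psi_0=\beta\theta$.*

**Proof.**

*Step 1: base kernels.* For $W\in\mathbf L$, let $f_W\in\{0,1\}$ indicate a flagged value. For $W\notin\mathbf X$, assign a sign $b_W\in\{\pm1\}$ to each value so that both signs occur. For a risk factor, let all four pairs $(f_W,b_W)$ occur. Let $b_Y=1$ exactly at the smallest value of $Y$.

For each $W'\in A\setminus\{Y\}$, choose a child $\nu(W')\in A$. For $W\notin\mathbf X$, put
$$e_W:=b_W\prod_{W':\,\nu(W')=W}b_{W'}.$$
Each sign other than $b_Y$ occurs twice in $\prod_{W\in A}e_W$, so this product equals $b_Y$.

The base kernel $q_W$ draws $f_W$ as a fair coin if $W\in\mathbf L$. If $W\notin\mathbf X$, it independently draws $b_W$ with probability $(2+e_W)/4$. It then draws a value uniformly among those with the chosen labels. Thus $q_W\ge1/(8|\mathfrak D_W|)$. Define
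$$s_W:=\begin{cases}(-1)^{f_W},&W\in\mathbf L\setminus D,\\ f_W\,e_W/(2+e_W),&W\in\mathbf L\cap D,\\ e_W/(2+e_W),&W\notin\mathbf L.\end{cases}$$
Each $s_W$ depends only on $W$ and $Pa(W)$, has mean zero under $q_W$, and satisfies $|s_W|\le1$. For $W\notin D$ it never vanishes. Put
$$h:=\prod_{W\in D}s_W\prod_{W\in S\setminus D}f_W,\qquad g_J:=(-1)^{|J|}\,\frac{\prod_{W\in S\setminus D}f_W}{\prod_{W\in B_J\setminus(D\cup Z_J)}s_W}.$$
Every vertex of $B_J\setminus(D\cup Z_J)$ has a child in $B_J$, by Definition 1. Also $S\setminus D\subseteq Pa(D)$. So $g_J$ depends only on $\mathbf v_{Pa(B_J)}$, and
$$g_J\prod_{W\in B_J}s_W=(-1)^{|J|}(-1)^{|Z_J\cap\mathrm{fl}(\mathbf v)|}\,h.\tag{A.3}$$

*Step 2: confounding.* Fix $d\in D$ and a bidirected spanning tree of each $B_J$. For every $J$, every configuration $\mathbf z$ of $Pa(B_J)$ and every edge $u$ of the tree of $B_J$, put an independent uniform sign $\xi_{J,\mathbf z,u}$ in the latent of $u$. Let
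$$\phi_W:=\sum_{J:\,W\in B_J}\ \sum_{\mathbf z}\lambda_{J,\mathbf z,W}\,\mathbb 1\{\mathbf v_{Pa(W)}=\mathbf z_{Pa(W)}\}\prod_{u\ni W}\xi_{J,\mathbf z,u},$$
where the product runs over the edges of that tree incident to $W$. The coefficients are
$$\lambda_{J,\mathbf z,W}=\eta\quad(W\ne d),\qquad\lambda_{J,\mathbf z,d}=\theta\,g_J(\mathbf z)\,\eta^{1-|B_J|}.$$
Choose $\eta>0$, and then $\theta_0>0$, small enough that $|\phi_W|\le1/2$ for all $W$ and all $\theta\le\theta_0$. Note that $\phi_W$ does not depend on $v_W$.

*Step 3: contraindications.* A *ban* is a pair $(K,\tau)$ such that $K\subseteq T$ is connected, $K\subseteq\tau\subseteq\mathbf L\cap(K\cup Pa(K))$, and $\tau\notin\Delta$. For each ban, fix a bidirected spanning tree of $K$. Orient its edges by new independent fair coins, stored in the latents of those edges.

The ban *blocks* $W\in K$ if $W$ is a sink of this orientation and all of $\tau\cap Pa(W)$ is flagged. For $W\in T$, let $\gamma_W=0$ if some ban blocks $W$, and $\gamma_W=\varepsilon$ otherwise. For $W\notin T$, let $\gamma_W=1$. The kernels of $\mathcal M_\theta$ are
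$$p_W:=\gamma_W\,q_W\,(1+s_W\phi_W)+(1-\gamma_W)\,\mathbb 1\{v_W=0\}.$$
They are nonnegative, sum to one, and depend only on the permitted parents and latents. Moreover $p_W\ge q_W/2$, except at flagged values of members of $T$. So the models are regular. Property (d) follows from $\gamma_W\le\varepsilon$ on $T$.

*Step 4: proof of (a).* Condition on the orientations, and write $p_W=\bar p_W+\gamma_Wq_Ws_W\phi_W$. In the expansion of $\prod_{W\in F}p_W$, each vertex selects either $\bar p_W$ or one index $(J,\mathbf z)$ from $\phi_W$.

The sign $\xi_{J,\mathbf z,u}$ occurs only at the two endpoints of $u$. A product therefore has mean zero unless, for each index $(J,\mathbf z)$, the set of vertices selecting it is empty or is all of $B_J$. Every $B_J$ contains $d$, so at most one index is selected. Hence
$$\mathbb E_\xi\prod_{W\in F}p_W=\prod_{W\in F}\bar p_W+\theta\sum_{J:\,B_J\subseteq F}g_J\prod_{W\in B_J}\gamma_Wq_Ws_W\prod_{W\in F\setminus B_J}\bar p_W.$$
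If a member of $T$ is unflagged, then $h$ and all $g_J$ vanish. Otherwise $\bar p_W=\gamma_Wq_W$ for all $W$, and we apply Eq. (A.3). In both cases the right side equals $\{1+\theta h\delta(F,\mathbf v)\}\prod_{W\in F}\bar p_W$. Averaging over the orientations gives (a).

*Step 5: proofs of (c) and (b).* In (c), the set $K$ and $\tau=\mathrm{fl}(\mathbf v)\cap(K\cup Pa(K))$ form a ban. Every orientation of a tree has a sink, and here that sink is blocked. Its kernel vanishes at $\mathbf v$, which proves (c).

For (b), let $(F,\mathbf v)$ be admissible. No ban has both $K\subseteq F$ and $\tau\subseteq\mathrm{fl}(\mathbf v)$. Otherwise $K$ would lie in a c-component of $F\cap\mathbf X\cap\mathrm{fl}(\mathbf v)$, and admissibility would give $\tau\in\Delta$.

Each ban therefore has a vertex in $K$ that either lies outside $F\cap\mathrm{fl}(\mathbf v)$ or has an unflagged parent in $\tau$. If the tree is oriented towards this vertex, it is the only sink, and the ban blocks no member of $F\cap\mathrm{fl}(\mathbf v)$. All bans receive these orientations with a probability bounded below in terms of $|\mathbf V|$ alone. On that event, $p_W\ge\varepsilon q_W/2$ for flagged $W\in F\cap T$, and $p_W\ge q_W/2$ for the other $W\in F$. This proves (b).

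*Step 6: proof of (e).* No $H_k$ is contained in $A$, because $D$ is a maximal connected subset of $A$. So $\delta(A,\cdot)=1$. The set $A$ contains no treatment, so by Step 4 its law under $do(\mathbf x)$ is $(1+\theta h)\prod_{W\in A}q_W$.

Under $\prod_{W\in A}q_W$, the variables $e_W$ and the flags of the risk factors are mutually independent, with
$$\mathbb E\,e_W=\mathbb E\,\frac{e_W^2}{2+e_W}=\mathbb E f_W=\frac12.$$
All of $T$ is flagged under $\mathbf x$. Since $b_Y=\prod_{W\in A}e_W$, we get
$$\mathbb E_\theta[b_Y\mid do(\mathbf x)]-\mathbb E_0[b_Y\mid do(\mathbf x)]=\theta\,2^{-|A|-|S\setminus\mathbf X|}.$$
Under each of these laws, $Y$ is uniform on its sign class given $b_Y$, and the two classes have different means. So $\psi_\theta$ is a fixed nonconstant affine function of $\mathbb E_\theta[b_Y\mid do(\mathbf x)]$. This proves (e). □

**Lemma A.3 (Indistinguishability).** *For $i\notin I_D$, the record law of experiment $i$ under $\mathcal M_\theta$ does not depend on $\theta$.*

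**Proof.** Consider one of the numbers in Eq. (2), and put $F=F_i^{\preceq W}$. By (a), it can depend on $\theta$ only if $D\subseteq F$, $S\subseteq\mathrm{fl}(\mathbf v)$ and $Q_0[F](\mathbf v)>0$. Assume all three, and let $\sigma:=\mathrm{fl}(\mathbf v)\cap V_i^{\preceq D}$.

We have $\sigma\in\Gamma_i$, because $V_i^{\preceq D}\subseteq V_i^{\preceq W}$. We have $S\subseteq\sigma$, because $D\cup Pa(D)\subseteq V_i^{\preceq D}$. So Condition 1 holds.

Each c-component $K$ of $T\setminus R_i$ satisfies $K\subseteq F\cap\mathrm{fl}(\mathbf v)$ and $K\cup Pa(K)\subseteq V_i^{\preceq D}$. Since $Q_0[F](\mathbf v)>0$, property (c) gives Condition 2.

Therefore $k=(i,\sigma)$ belongs to $\mathcal K$. Now $H_k\subseteq F$, and no member of $Z_k$ is flagged in $\mathbf v$. For each $J\not\ni k$, the terms of $\delta(F,\mathbf v)$ indexed by $J$ and $J\cup\{k\}$ thus cancel. Hence $\delta(F,\mathbf v)=0$. □

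### A.4. Proof of Theorem 1: Necessity

If the criterion fails, choose $D$ with $I_D=\emptyset$ and take $\varepsilon=1$. The models $\mathcal M_0$ and $\mathcal M_{\theta_0}$ are regular. If $\mathrm{fl}(\mathbf v)\in\Delta$, then $(\mathbf V,\mathbf v)$ is admissible, so $P(\mathbf v)>0$ by Lemma A.2(b). Both models thus fall under case 2 of Lemma 1. They have the same record laws by Lemma A.3, and different effects by Lemma A.2(e). □

Corollary 1 follows because Condition 2 is then automatic and Condition 1 reads $T_D\subseteq\sigma$, $|\sigma|\le k$.

**Remark A.1 (Continuous variables).** Theorem 1 also holds when some non-treatments range over bounded intervals and have bounded kernel densities. For a continuous risk factor, the flagged and unflagged sets must both have positive measure.

In Section A.2, Sum moves become integrals. Property (Q4) is needed there only in the form "$Q[F]=0$ implies $Q[F']=0$ for $F'\supseteq F$", which holds for densities. The records determine the initial tables almost everywhere on the product set $\Omega$, and both moves preserve this, by Fubini's theorem. In Section A.3, choose label classes of positive measure, split a continuous $Y$ at the midpoint of its range, and let $\mathbf z$ range over configurations of labels.

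### A.5. Proof of Theorem 2

Below, $C_*$ denotes a constant that depends only on $G$, the domains, $m$ and $c$. For fixed $G$, domains and $m$, there are finitely many queries and designs, so the constants of Lemma A.2 can be bounded uniformly over them.

**Upper bound.** Both $\hat\psi$ and $\psi$ are bounded, so we may assume $N>0$. Fix $D$ and its chosen witness $(i,\sigma)$. At each stage of peeling, let
$$\mathcal E:=\max_{W\in F,\ \mathbf v\in\Omega}\Big|\sqrt{\hat Q[F^{\preceq W}](\mathbf v)}-\sqrt{Q[F^{\preceq W}](\mathbf v)}\Big|,$$
with $\hat Q[\emptyset]=1$.

An empirical frequency $\hat p$ with mean $p>0$ satisfies
$$\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le\mathbb E(\hat p-p)^2/p\le1/n_i.$$
If $p=0$, then $\hat p=0$ almost surely. So initially $\mathbb E\,\mathcal E^2\le C_*/n_i$.

A Sum move over $W$ multiplies $\mathcal E$ by at most $\sqrt{|\mathfrak D_W|}$, by the triangle inequality for the Euclidean norm.

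For a Split, fix $\mathbf v\in\Omega$ and $W\in C$. Write $\alpha=\sqrt{Q[F^{\prec W}]}$ and $\alpha'=\sqrt{Q[F^{\preceq W}]}$, and let $r_W\in[0,1]$ be the square root of the ratio for $W$ in Eq. (3). Hats denote the estimated quantities, with the ratio capped at $1$. Then $\alpha r_W=\min(\alpha,\alpha')$ and $\hat\alpha\hat r_W=\min(\hat\alpha,\hat\alpha')$, also when a denominator vanishes. Hence
$$\alpha|\hat r_W-r_W|\le|\alpha-\hat\alpha|\,\hat r_W+|\hat\alpha\hat r_W-\alpha r_W|\le2\mathcal E.$$
Telescope the square root of the product in Eq. (3), using true ratios before $W$ and estimated ratios after $W$. By Eq. (A.2) and (Q4), the new error at $\mathbf v$ is at most
$$\sum_{W\in C}\sqrt{Q[C^{\prec W}]}\;|\hat r_W-r_W|\le\frac{2|C|\,\mathcal E}{\sqrt{Q[C']}}\le\frac{2|C|\,\mathcal E}{\sqrt{c^{|C'|}\,\varepsilon^{|C'\cap T_D|}}}.$$
The last step uses Eq. (A.1) and Assumption 2.

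There are at most $|\mathbf V|$ moves, and the sets $C'$ removed by Split moves are disjoint subsets of $F_i$. At the end, therefore,
$$\mathbb E\,\mathcal E^2\le\frac{C_*}{n_i\,\varepsilon^{|T_D\setminus R_i|}}=\frac{C_*}{N_D}.$$
After the final cap, $|\hat Q[D]-Q[D]|\le2\mathcal E$ on $\Omega$. Eq. (1) is a Lipschitz function of tables with entries in $[0,1]$, so $\mathbb E(\hat\psi-\psi)^2\le C_*/N$.

**Lower bound.** Choose $D$ with $N_D=N$ and take the models of Lemma A.2. By (b), they lie in $\mathfrak M(c,\varepsilon)$ for $c\le c_0$. Experiments outside $I_D$ contribute no Kullback–Leibler divergence, by Lemma A.3.

For $i\in I_D$, a record is a function of the full vector $V_i$. By (a), the likelihood ratio of $\mathcal M_\theta$ to $\mathcal M_0$ for this vector is $1+\theta h\delta(F_i,\cdot)$. The function $h$ vanishes unless all of $T_D$ is flagged. By (d), that event has probability at most $\varepsilon^{|T_D\setminus R_i|}$. Since $|h\delta|\le2^{|\mathcal K|}$ and $\mathrm{KL}\le\chi^2$, the divergence between the laws of all the data is at most
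$$\sum_{i\in I_D}n_i\,4^{|\mathcal K|}\theta^2\varepsilon^{|T_D\setminus R_i|}\le m\,4^{|\mathcal K|}\theta^2N.$$
Take $\theta=\min\{\theta_0,(2m4^{|\mathcal K|}N)^{-1/2}\}$. By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between the two laws is at most $1/2$. For any estimator, (e) then gives
$$\mathbb E_0|\tilde\psi-\psi_0|+\mathbb E_\theta|\tilde\psi-\psi_\theta|\ge|\psi_\theta-\psi_0|\,(1-\mathrm{TV})\ge|\beta|\theta/2.$$
The root mean squared error is at least the mean absolute error, so the lower bound follows. □

### A.6. Proof of Theorem 3

By Theorem 1 and Lemma A.1, a list of witnesses is a certificate that can be checked in polynomial time. So the problem is in NP.

**The cases $k\le1$.** Fix $D$ and $i$ with $D\subseteq F_i$. For $k=0$, Conditions 1 and 2 can hold only if $T_D\subseteq R_i$, and then they hold for $\sigma=\mathbf X$. For $k=1$, they hold exactly when all c-components of $T_D\setminus R_i$ are singletons and
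$$T_D\subseteq\sigma\subseteq\mathbf X\setminus Pa(T_D\setminus R_i).$$
In both cases it suffices to test Condition 3 for the largest feasible $\sigma$.

**Hardness for $k\ge2$.** Given a 3-CNF formula, take the conjunction of two copies of it on disjoint variables. Build the following graph.

- There are an outcome $Y$ and a covariate $B$, with $B\leftrightarrow Y$.
- Each Boolean variable $j$ has a treatment $X_j\to Y$.
- Each literal $\ell\in\{j,\neg j\}$ has a treatment $X'_\ell$, with $X'_\ell\to X_j$ and $X'_\ell\leftrightarrow B$.
- Each clause $\kappa=(\ell_1,\ell_2,\ell_3)$ has a treatment $E_\kappa$ and covariates $W_{\kappa,1},W_{\kappa,2},W_{\kappa,3}$, with
$$B\to E_\kappa\to Y,\qquad W_{\kappa,t}\to X'_{\ell_t},\qquad B\leftrightarrow W_{\kappa,1}\leftrightarrow W_{\kappa,2}\leftrightarrow W_{\kappa,3}\leftrightarrow E_\kappa.$$
- There are $k-2$ further treatments, each a parent of $Y$ and of every $X_j$.

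Let $\mathbf x=(1,\dots,1)$, and give each treatment its own experiment. All parents of $Y$ are treatments, so $\mathcal D=\{\{Y\}\}$ and $T:=T_{\{Y\}}=Pa(Y)$. The vertex $Y$ is last in the order, and no bidirected edge joins two members of $T$. For $\sigma\supseteq T$, Condition 2 says exactly that $\sigma$ contains at most one of $X'_j,X'_{\neg j}$ whenever $X_j$ is not randomized.

Suppose the formula is satisfiable. Let $\sigma$ consist of $T$ and the treatments of the true literals. Suppose $H$ is a $\sigma$-hedge for $\{Y\}$. We exclude vertices from $H$ in turn.

1. No $X_j$ is in $H$, because it has no bidirected edge.
2. For a true literal $\ell$, the vertex $X'_\ell$ lies in $\sigma$ and has no child in $H$. So it is not in $H$.
3. For each clause, some $W_{\kappa,t}$ therefore has no child in $H$ and is not in $H$. This disconnects $E_\kappa$ from $Y$, so $E_\kappa\notin H$.
4. The vertex $B$ then has no child in $H$, so $B\notin H$.

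Since $B$ is the only bidirected neighbor of $Y$, we get $H=\{Y\}$, a contradiction. Hence $\sigma$ forms a witness with any of the experiments.

Conversely, let $(i,\sigma)$ be a witness. One of the two copies of the formula contains no randomized treatment. In that copy, $\sigma$ contains at most one literal of each variable. If a clause $\kappa=(\ell_1,\ell_2,\ell_3)$ of that copy had no literal in $\sigma$, then
$$\{Y,\ B,\ E_\kappa,\ W_{\kappa,1},W_{\kappa,2},W_{\kappa,3},\ X'_{\ell_1},X'_{\ell_2},X'_{\ell_3}\}$$
would be a $\sigma$-hedge inside $F_i^{\preceq Y}$. So the literals of that copy in $\sigma$ extend to a satisfying assignment. □
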